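\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\rew}{\mathfrak{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}

\title{\textbf{A Short Proof of the Contract Representation for Liquidity Providers in Automated Market Makers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the contract representation of Aqsha, Bergault and S\'anchez-Betancourt. A mixing identity for Girsanov densities shows that every maximizing sequence of the liquidity provider (LP) is Cauchy, and one martingale representation at its limit produces the contract. The proof uses no dynamic programming, Doob--Meyer decomposition or backward stochastic differential equations. Without moment assumptions, it shows that every reward of finite value has exactly one representation that starts at the LP's certainty equivalent. Under a moment condition on the LP's wealth and its volatility, this representation of an admissible reward lies in the original class of integrands and is unique in a slightly smaller class. We also explain these two adjustments. With the original unbounded coefficients no reward is admissible, so the statement of the 2025 preprint holds vacuously. With bounded coefficients, uniqueness fails in the original class.
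\end{abstract}

\section{Introduction}

An automated market maker (AMM) relies on liquidity providers (LPs) for its reserves and has to reward them. \cite{ABS}, hereafter ABS, model the choice of this reward as a leader-follower game between the venue and a representative LP with exponential utility.\footnote{All our references to ABS are to the arXiv version of March 2025. We have not compared it with the journal version.} Their main theorem writes each admissible reward, in a unique way, as the terminal value of a process $P^{P_0,A}$. The constant $P_0$ is the LP's certainty equivalent, and the integrand $A$ determines her optimal response. This reduces the problem of the venue to stochastic control.

Representations of this type go back to \cite{HM} and \cite{San}, and there are two standard ways to prove them. ABS follow \cite{EMRT}. They define the value process as an essential supremum, prove a dynamic programming principle, take a Doob--Meyer decomposition under each control, and then identify the continuous and the jump part of the compensator. The second way, developed in \cite{CPT}, rests on the well-posedness of a backward stochastic differential equation (BSDE). Here that equation has jumps and unbounded coefficients. It can be solved explicitly when there is one Brownian motion and an unconstrained quadratic cost, see \cite{BDV}, but the present control is constrained and acts on only one of four noises. \cite{EN} avoid BSDEs in discrete time, for contracts that admit an optimal response.

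In this paper we construct the optimal response first. Mixing two strategies with weights given by their densities improves on their average by an explicit quadratic amount, so maximizing sequences are Cauchy. We then apply martingale representation to the conditional utility of the optimal strategy. If the resulting integrand did not represent the reward, maximizing the Hamiltonian would give a better strategy. The argument consists of two short lemmas and one algebraic identity, and it needs no moment estimate for the reward or the wealth.

The ingredients have a history. Mixtures of Girsanov densities appear in the existence theorems of \cite{Benes} and \cite{DV}. Closest to our first step is \cite{BCRW}, who use such mixtures to show that an additive control cost is strictly convex in the law of the path. Passing from strict convexity to a Cauchy sequence is the usual proof of the Hilbert projection theorem. Our second step is policy improvement in the sense of \cite{Howard}, in the martingale form used by \cite{San}. Our contribution is a pathwise mixing identity for the exponential criterion, and the observation that it yields the whole representation.

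Theorem \ref{thm:main} gives the representation, the value and the optimal response for every reward of finite value, in the model of ABS and without their integrability conditions. Theorem \ref{thm:int} recovers their class of integrands under a moment condition on the wealth and its volatility, with uniqueness in a slightly smaller class. The theorem of ABS exactly as printed follows from Proposition \ref{prop:empty}, for a degenerate reason: its set of admissible rewards is empty. Proposition \ref{prop:bessel} shows that its uniqueness claim becomes false once the coefficients are bounded. Neither proposition is used in the proofs of the two theorems.

Section \ref{sec:model} recalls the model, Section \ref{sec:LP} states the results, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{The model}\label{sec:model}

\subsection{Probabilistic framework}

Fix $T>0$. Under $\Pb$, the process $\chi=(W,B,\hat N^+,\hat N^-)$ has independent components: two Brownian motions and two Poisson processes of intensity $a_0>0$. The filtration $(\mathcal F_t)_{t\le T}$ is the augmented filtration of $\chi$. We identify processes that agree $\d t\otimes\d\Pb$-a.e., and sums over $i$ run over $\{+,-\}$.

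The external price $S$ and the reserve $Y$ of the pool satisfy
\[
S_t=S_0+\sigma W_t,\qquad
\d Y_t=\eta\,\d B_t+\xi\,\d\hat N^+_t-\xi\,\one_{\{Y_{t-}>\xi\}}\,\d\hat N^-_t,
\]
with $S_0,\sigma,\eta,\xi>0$ and $Y_0>\xi$. The pool price $Z$ starts at $Z_0>0$, is constant between the jumps of $Y$, and is multiplied by $(Y_{t-}/Y_t)^2$ at a jump. The order intensities $\lambda^\pm$ and the exposures $q=(q^W,q^B,q^+,q^-)$ of the LP are
\begin{equation}\label{eq:pool}
\begin{gathered}
\lambda^\pm_t=\max\{a_0,\;a_1+a_2Y_{t-}\pm a_3(Z_{t-}-S_t)\},\qquad a_1,a_2,a_3\ge0,\\
q_t=\big(\sigma Y_{t-},\;\eta(S_t+Z_{t-}),\;\Delta^+_t,\;\Delta^-_t\big),\qquad
\Delta^\pm_t=\pm\,\xi\Big(S_t-\frac{Z_{t-}Y_{t-}}{Y_{t-}\pm\xi}\Big).
\end{gathered}
\end{equation}
As in ABS, $\Delta^-_t=0$ when $Y_{t-}\le\xi$. We also set $\Delta_t^+=0$ on the null set where $Y_{t-}=-\xi$.

Only Proposition \ref{prop:empty} uses the formulas \eqref{eq:pool}. Elsewhere, $q$ and $\lambda^\pm>0$ may be any predictable processes with finite values such that
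\[
\int_0^T\big[(q^W_t)^2+(q^B_t)^2+\lambda^+_t+\lambda^-_t\big]\d t<\infty\quad\text{a.s.}
\]

\subsection{The weak formulation}

The set $\mcA$ of strategies consists of the predictable processes $\nu$ with $|\nu|\le\nu_\infty$, where $\nu_\infty>0$ is a constant.\footnote{ABS allow progressive strategies. Each of these agrees a.e.\ with a predictable one.} For $\nu\in\mcA$ let
\[
K^\nu_t=\exp\Big(\int_0^t\frac{\nu_s}{\eta}\d B_s-\int_0^t\frac{\nu_s^2}{2\eta^2}\d s\Big),\qquad
L_t=\exp\sum_i\Big(\int_0^t\log\frac{\lambda^i_s}{a_0}\,\d\hat N^i_s-\int_0^t(\lambda^i_s-a_0)\,\d s\Big).
\]
As in ABS, it is part of the model that $\d\Pb^\nu=L_TK^\nu_T\,\d\Pb$ defines a probability measure.\footnote{We write $L$ in the form that produces the intensities $\lambda^\pm$ specified in ABS.} Under $\Pb^\nu$, the processes $W$ and $B^\nu=B-\int_0^\cdot(\nu_s/\eta)\,\d s$ are Brownian motions and $\hat N^\pm$ has intensity $\lambda^\pm$. We put $\chi^\nu=(W,B^\nu,\hat N^+,\hat N^-)$.

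\subsection{The problem of the follower}

Let $\fa>0$ be the trading cost and $\gamma>0$ the risk aversion of the LP. Her trading wealth is
\[
Q^\nu_t=\int_0^tq_s\cdot\d\chi^\nu_s-\fa\int_0^t\nu_s^2\,\d s .
\]
A reward is a real $\mathcal F_T$-measurable random variable $\rew$, and its value to the LP is
\[
V_0(\rew)=-\inf_{\nu\in\mcA}J(\nu),\qquad J(\nu)=\E^\nu\big[e^{-\gamma(\rew+Q^\nu_T)}\big]\in(0,\infty].
\]

\subsection{The contracts available to the leader}

Let $\zeta>0$ be the risk aversion of the venue and $R<0$ the reservation level of the LP. The set $\mcA^R$ of admissible contracts consists of the rewards with $V_0(\rew)\ge R$ that satisfy the next two conditions.

\begin{cond}\label{c1}
$\sup_{\nu\in\mcA}\E^\nu[e^{-\gamma'\rew}]<\infty$ for some $\gamma'>\gamma$.
\end{cond}

\begin{cond}\label{c2}
$\sup_{\nu\in\mcA}\E^\nu[e^{\zeta'\rew}]<\infty$ for some $\zeta'>\zeta$.
\end{cond}

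\section{Solving the problem of the LP}\label{sec:LP}

For $A,\phi\in\R^4$, with coordinates indexed by $W,B,+,-$, set
\begin{gather*}
h(\nu,A)=-\fa\nu^2+\frac{A^B\nu}{\eta},\qquad
\bar\nu(A)=\Big(\frac{A^B}{2\fa\eta}\vee(-\nu_\infty)\Big)\wedge\nu_\infty,\qquad
H(A)=\max_{|\nu|\le\nu_\infty}h(\nu,A)=h(\bar\nu(A),A),\\
g_t(\phi)=\frac\gamma2\big[(\phi^W)^2+(\phi^B)^2\big]+\sum_i\lambda^i_t\,\frac{e^{-\gamma\phi^i}-1}{\gamma}.
\end{gather*}
Let $\mcL$ be the set of predictable $\R^4$-valued processes $\phi$ such that
\[
\int_0^T\Big[(\phi^W_t)^2+(\phi^B_t)^2+\sum_i\lambda^i_te^{-\gamma\phi^i_t}\Big]\d t<\infty\quad\text{a.s.}
\]
For $P_0\in\R$ and $A+q\in\mcL$, the contract process of ABS is
\[
P^{P_0,A}_t=P_0+\int_0^tA_s\cdot\d\chi_s+\int_0^t\big[g_s(A_s+q_s)-H(A_s)\big]\d s .
\]
The requirement $A+q\in\mcL$ says only that these integrals exist. We call $(P_0,A)$ a \emph{representation} of $\rew$ if $\rew=P^{P_0,A}_T$ a.s.

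\begin{theorem}\label{thm:main}
Let $\rew$ be any reward with $V_0(\rew)>-\infty$. Then $\rew$ has exactly one representation $(P_0,A)$ such that
\[
V_0(\rew)=-e^{-\gamma P_0}.
\]
The unique optimal response to $\rew$ is $\nu^*=\bar\nu(A)$. Every other representation of $\rew$ has a strictly smaller initial value.
\end{theorem}

ABS work with the class $\Lambda$ of processes $A$ such that $A+q\in\mcL$, the reward $P_T^{0,A}$ satisfies Conditions \ref{c1} and \ref{c2}, and
\begin{gather}
\sup_{\nu\in\mcA}\E^\nu\int_0^T\big[(A^W_t)^2+(A^B_t)^2\big]\d t<\infty,\label{eq:L1}\\
\sup_{\nu\in\mcA}\,\sup_{t\le T}\,\E^\nu\big[e^{-\gamma'P^{0,A}_t}\big]<\infty\quad\text{for some }\gamma'>\gamma.\label{eq:L2}
\end{gather}
They let $\mathcal P$ be the set of rewards $P^{P_0,A}_T$ with $P_0\in\R$, $A\in\Lambda$ and value at least $R$, so that $\mathcal P\subset\mcA^R$. Their Theorem 1 states that each $\rew\in\mcA^R$ has a unique representation in $\R\times\Lambda$, and hence that $\mcA^R=\mathcal P$. Their Theorem 2 identifies the value as $-e^{-\gamma P_0}$ and the optimal response as $\bar\nu(A)$.

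The H\"older estimates that close their proof need exponential moments of $Q^\nu$. We make such a requirement explicit.

\begin{cond}\label{c3}
For every $p>0$,
\[
\sup_{\nu\in\mcA}\E^\nu\Big[\exp\Big(p\sup_{t\le T}|Q^\nu_t|\Big)+\int_0^T\big[(q^W_t)^2+(q^B_t)^2\big]\d t\Big]<\infty .
\]
\end{cond}

This holds whenever $q$ and $\lambda^\pm$ are bounded, for example when the coefficients \eqref{eq:pool} are truncated at any level. Let $\Lambda^*\subset\Lambda$ be the class obtained by moving $\sup_{t\le T}$ inside the expectation in \eqref{eq:L2}.

\begin{theorem}\label{thm:int}
Assume Condition \ref{c3} and let $\rew\in\mcA^R$. The representation $(P_0,A)$ of Theorem \ref{thm:main} satisfies $A\in\Lambda^*\subset\Lambda$, and it is the only representation of $\rew$ in $\R\times\Lambda^*$. In particular, $\mcA^R=\mathcal P$, and $\mathcal P$ is unchanged if $\Lambda$ is replaced by $\Lambda^*$.
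\end{theorem}

The next two results account for the differences between Theorem \ref{thm:int} and the printed statement.

\begin{proposition}\label{prop:empty}
With the untruncated coefficients \eqref{eq:pool}, $\E^\nu[e^{-\varepsilon Q^\nu_T}]=\infty$ for all $\nu\in\mcA$ and $\varepsilon>0$. As a result, no reward with $V_0(\rew)>-\infty$ satisfies Condition \ref{c2}. Thus $\mcA^R=\mathcal P=\emptyset$, and Theorems 1 and 2 of ABS hold as printed, vacuously.
\end{proposition}

\begin{proposition}\label{prop:bessel}
If $q$ and $\lambda^\pm$ are bounded, then some $\rew\in\mcA^R$ has two representations in $\R\times\Lambda$, and one of them has $V_0(\rew)>-e^{-\gamma P_0}$.
\end{proposition}

\begin{rem}
Theorem \ref{thm:main} is not vacuous for the coefficients \eqref{eq:pool}. By \eqref{eq:ineq} below, it applies to every reward of the form $P^{P_0,A}_T$. One example is $A=-q$, which insures the LP fully.
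\end{rem}

\section{Conclusion}\label{sec:concl}

The contract representation follows from the strict convexity of the trading cost and one application of martingale representation, for every reward of finite value. Moment conditions are needed only to place the integrand in a prescribed class. To pose the problem of the venue on a nonempty set $\mcA^R$, one can truncate the coefficients and optimize over $\Lambda^*$.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:int}}

Besides elementary stochastic calculus, we use the martingale representation theorem \citep[Theorem III.4.34]{JS}: every $\Pb$-local martingale that starts at zero equals
\begin{equation}\label{eq:mrt}
\int_0^\cdot\alpha_s\,\d W_s+\int_0^\cdot\beta_s\,\d B_s+\sum_i\int_0^\cdot(k^i_s-1)\,(\d\hat N^i_s-a_0\,\d s)
\end{equation}
for a unique predictable $(\alpha,\beta,k^+,k^-)$ with $\int_0^T(\alpha_s^2+\beta_s^2+|k_s^+|+|k_s^-|)\,\d s<\infty$ a.s.

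\subsection{Lemmas}

\begin{lemma}\label{lem:opt}
If $m:=\inf_{\nu\in\mcA}J(\nu)$ is finite, then $J$ has a unique minimizer $\nu^*\in\mcA$. In particular, $m>0$.
\end{lemma}

\begin{proof}
Let $\kappa_t(x)=\gamma(\fa x^2+q^B_tx/\eta)$, so that $\gamma Q^\nu_T=\gamma Q^0_T-\int_0^T\kappa_t(\nu_t)\,\d t$. Then
\[
J(\nu)=\E[\Xi\,D^\nu_T],\qquad\text{where}\quad
\Xi=L_T\,e^{-\gamma(\rew+Q^0_T)}>0,\qquad D^\nu_t=K^\nu_t\exp\int_0^t\kappa_s(\nu_s)\,\d s .
\]
Note that $\Xi$ does not depend on $\nu$ and that $\d D^\nu_t=D^\nu_t\,[(\nu_t/\eta)\,\d B_t+\kappa_t(\nu_t)\,\d t]$.

Given $\nu,\mu\in\mcA$, put $w=D^\nu/(D^\nu+D^\mu)$ and $\rho=w\nu+(1-w)\mu\in\mcA$. The average $\bar D=(D^\nu+D^\mu)/2$ satisfies
\[
\frac{\d\bar D_t}{\bar D_t}=\frac{\rho_t}{\eta}\,\d B_t+\big[w_t\kappa_t(\nu_t)+(1-w_t)\kappa_t(\mu_t)\big]\d t .
\]
As $\kappa_t$ is quadratic, the bracket equals $\kappa_t(\rho_t)+\gamma\fa\,w_t(1-w_t)(\nu_t-\mu_t)^2$. This gives the mixing identity
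\[
\frac{D^\nu_T+D^\mu_T}{2}=D^\rho_T\,e^{I},\qquad I=\gamma\fa\int_0^Tw_t(1-w_t)(\nu_t-\mu_t)^2\,\d t .
\]
Since $e^I\ge1+I$ and $J(\rho)\ge m$, we obtain
\begin{equation}\label{eq:par}
\E\big[\Xi\,D^\rho_T\,I\big]\le\frac{J(\nu)+J(\mu)}{2}-m .
\end{equation}
If $\nu$ and $\mu$ are both minimizers, then $I=0$ and $\nu=\mu$.

For existence, let $\ell^\nu=\sup_{t\le T}|\log D^\nu_t|$. The family $(\ell^\nu)_{\nu\in\mcA}$ is bounded in probability. Indeed, the suprema of the stochastic integrals in $\log D^\nu$ are bounded in $L^2$ by Doob's inequality, and the time integrals are dominated by one finite random variable. Moreover $w(1-w)\ge\frac14e^{-\ell^\nu-\ell^\mu}$, so
\[
\int_0^T(\nu_t-\mu_t)^2\,\d t\le\frac{4\,e^{\ell^\nu+\ell^\mu+\ell^\rho}}{\gamma\fa\,\Xi}\cdot\Xi\,D^\rho_T\,I .
\]
Take $\nu=\nu^n$ and $\mu=\nu^j$ from a minimizing sequence and let $n,j\to\infty$. The fraction is bounded in probability, and $\Xi D^\rho_TI\to0$ in $L^1$ by \eqref{eq:par}. Hence the left side tends to zero in probability, and also in $L^1$ because it is at most $4\nu_\infty^2T$. So $\nu^n$ converges in $L^2(\d t\otimes\d\Pb)$ to some $\nu^*\in\mcA$. By It\^o's isometry and the Cauchy--Schwarz inequality, $D^{\nu^n}_T\to D^{\nu^*}_T$ in probability. Fatou's lemma along a subsequence gives $J(\nu^*)\le m$.
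\end{proof}

For $\nu\in\mcA$ and $\phi\in\mcL$, define
\[
\Psi^{\nu,\phi}_t=\int_0^t\phi_s\cdot\d\chi^\nu_s+\int_0^tg_s(\phi_s)\,\d s .
\]
The second lemma restates \eqref{eq:mrt} in this notation.

\begin{lemma}\label{lem:exp}
Fix $\nu\in\mcA$. For each $\phi\in\mcL$, the process $e^{-\gamma\Psi^{\nu,\phi}}$ is a $\Pb^\nu$-local martingale, and hence a supermartingale. Every $\Pb^\nu$-martingale $M$ with $M_T>0$ equals $M_0\,e^{-\gamma\Psi^{\nu,\phi}}$ for a unique $\phi\in\mcL$.
\end{lemma}

\begin{proof}
Comparing logarithms shows that $LK^\nu e^{-\gamma\Psi^{\nu,\phi}}$ is the stochastic exponential of \eqref{eq:mrt} with
\[
\alpha=-\gamma\phi^W,\qquad\beta=\frac\nu\eta-\gamma\phi^B,\qquad k^i=\frac{\lambda^i}{a_0}\,e^{-\gamma\phi^i}.
\]
The first claim follows from Bayes' rule. These formulas are a bijection between $\mcL$ and the integrands in \eqref{eq:mrt} with $k^\pm>0$.

For the second claim, $LK^\nu M/M_0$ is a $\Pb$-martingale with a positive terminal value. It is therefore the stochastic exponential of a unique local martingale that starts at zero and has jumps greater than $-1$. Write the latter as in \eqref{eq:mrt}. Then $k^i>0$ at the jump times of $\hat N^i$, so
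$a_0\,\E\int_0^T\one_{\{k^i_t\le0\}}\d t=\E\int_0^T\one_{\{k^i_t\le0\}}\d\hat N^i_t=0$, and the bijection gives $\phi$.
\end{proof}

\subsection{Contract representation}

Since $A\cdot\d\chi=A\cdot\d\chi^\nu+(A^B\nu/\eta)\,\d t$, adding the definitions of $P^{P_0,A}$ and $Q^\nu$ gives
\begin{equation}\label{eq:key}
P^{P_0,A}+Q^\nu=P_0+\Psi^{\nu,A+q}-G^{\nu,A},\qquad
G^{\nu,A}_t=\int_0^t\big[H(A_s)-h(\nu_s,A_s)\big]\d s\ge0 .
\end{equation}
The gap $G^{\nu,A}$ vanishes for $\nu=\bar\nu(A)$. By Lemma \ref{lem:exp}, any pair $(P_0,A)$ with $P^{P_0,A}_T\le\rew$ therefore satisfies
\begin{equation}\label{eq:ineq}
J(\mu)\le e^{-\gamma P_0}\,\E^\mu\big[e^{-\gamma\Psi^{\mu,A+q}_T}\big]\le e^{-\gamma P_0}\qquad\text{for }\mu=\bar\nu(A).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take $m$ and $\nu^*$ from Lemma \ref{lem:opt}, and define $P_0$ by $e^{-\gamma P_0}=m=-V_0(\rew)$. By Lemma \ref{lem:exp}, there is $A$ with $A+q\in\mcL$ such that
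\[
M_t:=\E^{\nu^*}\big[e^{-\gamma(\rew+Q^{\nu^*}_T)}\,\big|\,\mathcal F_t\big]=\exp\big(-\gamma(P_0+\Psi^{\nu^*,A+q}_t)\big).
\]
At $t=T$, identity \eqref{eq:key} turns this into
\[
\rew=P^{P_0,A}_T+G^{\nu^*,A}_T\ge P^{P_0,A}_T .
\]
Now \eqref{eq:ineq} gives $J(\bar\nu(A))\le m$, so $\bar\nu(A)=\nu^*$ by the uniqueness in Lemma \ref{lem:opt}. Hence $G^{\nu^*,A}=0$ and $\rew=P^{P_0,A}_T$.

Let $(P_0',A')$ be any representation of $\rew$. By \eqref{eq:ineq}, $m\le J(\bar\nu(A'))\le e^{-\gamma P'_0}$, so $P_0'\le P_0$. If $P_0'=P_0$, then $\bar\nu(A')=\nu^*$ and equality holds throughout \eqref{eq:ineq}. The $\Pb^{\nu^*}$-supermartingale $m\,e^{-\gamma\Psi^{\nu^*,A'+q}}$ is then a martingale. Its terminal value is $M_T$ by \eqref{eq:key}, so it equals $M$, and Lemma \ref{lem:exp} gives $A'=A$.
\end{proof}

\subsection{Integrability}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:int}}]
We keep the notation above and write $P=P^{P_0,A}$. Conditions \ref{c1} and \ref{c2} hold for $P^{0,A}_T=\rew-P_0$.

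\emph{The exponential bound.} Let $L^{1+}=\bigcup_{p>1}L^p(\Pb^{\nu^*})$. By Condition \ref{c3}, $\Theta=\exp(\gamma\sup_t|Q^{\nu^*}_t|)$ has all moments under $\Pb^{\nu^*}$, so multiplication by $\Theta$ preserves $L^{1+}$. Condition \ref{c1} gives $M_T\le\Theta e^{-\gamma\rew}\in L^{1+}$. Since $M=e^{-\gamma(P+Q^{\nu^*})}$, Doob's inequality yields
\[
\sup_te^{-\gamma P_t}\le\Theta\,\sup_tM_t\in L^{1+}.
\]
The density $\d\Pb^\nu/\d\Pb^{\nu^*}$ is the stochastic exponential of $\int\eta^{-1}(\nu-\nu^*)\,\d B^{\nu^*}$, so each of its moments is bounded uniformly in $\nu$. H\"older's inequality gives $\sup_\nu\E^\nu[\sup_te^{-\gamma'P_t}]<\infty$ for some $\gamma'>\gamma$.

\emph{The bound \eqref{eq:L1}.} Let $\phi=A+q$ and $\Phi=\int_0^T[(\phi^W_t)^2+(\phi^B_t)^2]\,\d t$, which is a.s.\ finite. Below, $c$ denotes constants that do not depend on $\nu$. We have $\phi/2\in\mcL$, and the convexity of the jump terms of $g$ gives
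\[
\frac\gamma4\,\Phi\le\Psi^{\nu,\phi}_T-2\,\Psi^{\nu,\phi/2}_T .
\]
By \eqref{eq:key}, $\Psi^{\nu,\phi}_T=\rew+Q^\nu_T-P_0+G^{\nu,A}_T$, and Young's inequality gives
\[
G^{\nu,A}_T\le\int_0^T\Big(\fa\nu_\infty^2+\frac{2\nu_\infty}{\eta}|A^B_t|\Big)\d t\le\frac\gamma8\,\Phi+\int_0^T(q^B_t)^2\,\d t+c .
\]
Using $-x\le e^{-\gamma x}/\gamma$, we arrive at
\[
\frac\gamma8\,\Phi\le|\rew|+|Q^\nu_T|+\int_0^T(q^B_t)^2\,\d t+\frac2\gamma\,e^{-\gamma\Psi^{\nu,\phi/2}_T}+c .
\]
By Conditions \ref{c1}--\ref{c3} and Lemma \ref{lem:exp}, the $\Pb^\nu$-expectation of the right side is bounded in $\nu$. As $A=\phi-q$, Condition \ref{c3} now gives \eqref{eq:L1}. Thus $A\in\Lambda^*$.

\emph{Uniqueness.} Let $(P_0',A')\in\R\times\Lambda^*$ represent $\rew$, and write $P'=P^{P'_0,A'}$. By \eqref{eq:key},
\[
\exp\big(-\gamma(P_0'+\Psi^{\nu^*,A'+q})\big)\le e^{-\gamma(P'+Q^{\nu^*})}\le\Theta\,\sup_te^{-\gamma P'_t}\in L^{1+}.
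\]
The $\Pb^{\nu^*}$-local martingale on the left is therefore a martingale. Taking expectations at $T$ gives $e^{-\gamma P'_0}\le J(\nu^*)=e^{-\gamma P_0}$. So $P_0'\ge P_0$, and Theorem \ref{thm:main} gives $(P_0',A')=(P_0,A)$.
\end{proof}

\section{Proofs of Propositions \ref{prop:empty} and \ref{prop:bessel}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:empty}}]
For the coefficients \eqref{eq:pool}, the product rule gives
\[
Q^\nu_T=Y_T(Z_T+S_T)-Y_0(Z_0+S_0)-\int_0^T\big[(S_t+Z_t)\,\nu_t+\fa\nu_t^2\big]\d t .
\]
Below, $n$ is large and $c$ denotes positive constants that do not depend on $n$. Consider the event
\[
\Gamma_n=\Big\{\hat N^+_T=n,\ \ \hat N^-_T=0,\ \ \eta\sup_t|B_t|\le Y_0/2,\ \ \sup_t|W_t|\le2\sqrt n,\ \ W_T\le-\sqrt n\Big\}.
\]
The two constraints on $W$ hold with probability at least $\Pb(W_T\le-\sqrt n)-2e^{-2n/T}\ge e^{-cn}$. Independence and the Poisson law then give $\Pb(\Gamma_n)\ge e^{-cn\log n}$.

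On $\Gamma_n$ we have $0<Y\le cn$, $Y_T\ge n\xi$, $0<Z\le Z_0$ and $|S|\le c\sqrt n$. Hence $a_0\le\lambda^\pm\le cn$, and
\[
L_T\ge e^{-cn},\qquad Q^\nu_T\le-\tfrac12\,\xi\sigma\,n^{3/2}\qquad\text{on }\Gamma_n .
\]
Since $\E[1/K^\nu_T]\le e^{\nu_\infty^2T/\eta^2}$, the Cauchy--Schwarz inequality gives
\[
\Pb^\nu(\Gamma_n)\ge e^{-cn}\,\E[K^\nu_T\one_{\Gamma_n}]\ge e^{-cn}\,\frac{\Pb(\Gamma_n)^2}{\E[1/K^\nu_T]}\ge e^{-cn\log n}.
\]
Therefore $\E^\nu[e^{-\varepsilon Q^\nu_T}]\ge\exp(\frac12\varepsilon\xi\sigma n^{3/2}-cn\log n)\to\infty$.

Suppose that $J(\nu)<\infty$ for some $\nu$ and that Condition \ref{c2} holds. With $1/\varepsilon=1/\gamma+1/\zeta'$, H\"older's inequality gives
\[
\E^\nu[e^{-\varepsilon Q^\nu_T}]\le J(\nu)^{\varepsilon/\gamma}\,\E^\nu[e^{\zeta'\rew}]^{\varepsilon/\zeta'}<\infty,
\]
which contradicts the first part. So $\mathcal P\subset\mcA^R=\emptyset$.
\end{proof}

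\begin{proof}[\textbf{Proof of Proposition \ref{prop:bessel}}]
Let $U$ solve $\d U_t=-U_t^2\,\d W_t$ with $U_0=1$, so that $1/U$ is a three-dimensional Bessel process under every $\Pb^\nu$. It is classical that $\E[U_T]<1$, that $\sup_t\E[U_t^2]<\infty$, and that $1/U_T$ has all moments \citep[Chapters V and VI]{RY}.

Put $A=(U/\gamma,0,0,0)-q$ and $\mu=\bar\nu(A)$. Then $e^{-\gamma\Psi^{\mu,A+q}}=U$, and \eqref{eq:key} reads
\[
P^{P_0,A}=P_0-\gamma^{-1}\log U-Q^\mu .
\]
The coefficients are bounded, so every exponential moment of $\sup_t|Q^\mu_t|$ under $\Pb^\nu$ is bounded uniformly in $\nu$. H\"older's inequality gives Conditions \ref{c1} and \ref{c2} and the bound \eqref{eq:L2}, with $\gamma'=3\gamma/2$. The bound \eqref{eq:L1} follows from $\sup_t\E[U_t^2]<\infty$. Hence $A\in\Lambda$.

Choose $P_0$ with $-e^{-\gamma P_0}\ge R$ and let $\rew=P^{P_0,A}_T$. Then
\[
V_0(\rew)\ge-J(\mu)=-e^{-\gamma P_0}\,\E[U_T]>-e^{-\gamma P_0}\ge R .
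\]
Thus $\rew\in\mcA^R$, and Theorem \ref{thm:int} provides a second representation in $\R\times\Lambda$, with a strictly larger initial value.
\end{proof}

\end{document}
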